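\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}

\title{Hard Neural Networks Are Rare: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how rare the hard instances are among random constant-depth networks. For any fixed accuracy, depth and Lipschitz activation, we give a poly-time algorithm that, under any distribution on the sphere, learns all but an $e^{-\Omega(\sqrt m)}$ fraction of the Xavier networks of width $m$. The algorithm therefore still works when the input distribution is chosen using $o(\sqrt m)$ bits of information about the network. For common activations the fraction can be lowered to $e^{-B\sqrt m}$ in time $\exp(\poly(B,\log\bar d))$, where $\bar d$ is the network size. Assuming local pseudorandom generators, the exponent $1/2$ is optimal among algorithms that tolerate negligible label noise. A fraction of $e^{-m^{1/2+\delta}}$ is out of reach for sigmoid networks of every depth, and $m^{1/2+\delta}$ bits of information suffice to make a typical depth-$2$ ReLU network hard.
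\end{abstract}

\section{Introduction}

Two known theorems on learning networks with random weights point in opposite directions. Daniely, Srebro and Vardi \cite{DSV} showed that if the input distribution is fixed before the network is drawn, then constant-depth networks can be learned to any constant accuracy in polynomial time. Daniely and Vardi \cite{DV20} showed that if the distribution is chosen after the network is drawn, then learning is hard already at depth $2$. In the first theorem the data knows nothing about the target, and in the second it may know everything.

In this paper we ask \emph{how much the input distribution has to know about a random network in order to make it hard}. This is closely tied to a second question: for a fixed distribution, how small is the set of networks that cannot be learned? The guarantee of \cite{DSV} is in expectation over the weights. In polynomial time it leaves out a small constant fraction of the networks, and so it tolerates only a constant number of bits of dependence.

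We show that both questions are governed by the square root of the width $m$. A simple regression algorithm learns all networks outside a set of probability $e^{-\Omega(\sqrt m)}$, at every constant depth and for every Lipschitz activation. Hence it tolerates $o(\sqrt m)$ bits of dependence. In neither statement can the exponent $1/2$ be increased. We also describe what happens past the threshold. Reaching failure probability $e^{-B\sqrt m}$ takes time at most exponential in a power of $B$, and in the statistical query model it requires complexity exponential in a power of $B$.

The main idea is to view a network conditioned on an event of probability $e^{-b}$ as a typical network whose standardized weights were moved a distance $O(\sqrt b)$. The move changes the last hidden layer by $O(\sqrt{b/m})$, and the moved output weights amplify this change by $O(\sqrt b)$. The product is small until $b\approx\sqrt m$. Everything else that the network computes is captured by low-degree polynomials together with a few independent random networks. To go past $\sqrt m$, we approximate the \emph{change} in each layer by polynomials, to a small relative error.

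\subsection{Results}

We use the setting of \cite{DSV}, with a single output. The activation $\sigma$ is $L$-Lipschitz and satisfies $\E_{X\sim\mathcal N(0,1)}\sigma^2(X)=1$. A network of depth $i\ge2$ has layer sizes $d_0=d,d_1,\ldots,d_{i-1},d_i=1$ and computes
\[
f_{\vec W}(\bx)=W^i\sigma\left(W^{i-1}\cdots\sigma(W^1\bx)\right).
\]
Under the \emph{Xavier distribution} all weights are independent, and those in $W^j$ are $\mathcal N(0,1/d_{j-1})$. We write $\bar d=\sum_jd_j$ and $m=\min(d_1,\ldots,d_{i-1})$. All input distributions are supported on $\sqrt d\cdot\sphere^{d-1}$.

The learner receives examples $(\bx,f_{\vec W}(\bx)+\xi)$, where $\bx\sim\Dcal$ and $\xi\sim\mathcal N(0,\nu^2)$. We say that it \emph{learns $\vec W$ under $\Dcal$ to accuracy $\epsilon$} if its output $h$ satisfies $\E_h\E_{\bx\sim\Dcal}|f_{\vec W}(\bx)-h(\bx)|\le\epsilon$. Our algorithms do not know $\Dcal$, and they work for every $0<\epsilon\le\frac12$ and $0\le\nu\le\epsilon/6$. Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $i$.

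\begin{theorem}\label{thm:main}
There is an algorithm with time and sample complexity $(\bar d)^{C/\epsilon^2}$ such that for every distribution $\Dcal$,
\[
\Pr_{\vec W}\left(\text{the algorithm does not learn $\vec W$ under $\Dcal$ to accuracy $\epsilon$}\right)\le e^{-c\epsilon^2\sqrt m}.
\]
\end{theorem}

The algorithm is least squares over low-degree monomials and polynomially many freshly drawn networks. Monomials alone would not suffice. Take a depth-$2$ ReLU network and the uniform distribution on a great circle. The Fourier coefficient of $f_{\vec W}$ at a fixed even frequency is a normalized sum of $m$ i.i.d.\ nondegenerate terms. So polynomials of any fixed degree fail with a probability that does not vanish as $m\to\infty$.

Theorem \ref{thm:main} allows the network and the distribution to depend on each other.

\begin{corollary}\label{cor:info}
Let $b=c\epsilon^2\sqrt m$. The algorithm of Theorem \ref{thm:main} has the following guarantees at accuracy $\epsilon$.
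\begin{enumerate}
\item For every family of at most $e^{b/2}$ distributions, with probability at least $1-e^{-b/2}$ over $\vec W$, it learns $\vec W$ under all members of the family.
\item For every joint law of $(\vec W,\Dcal)$, it learns $\vec W$ under $\Dcal$ with probability at least $1-(I+\log2)/b$, where $I=\E_{\Dcal}\KL\big(\mathrm{law}(\vec W\mid\Dcal)\,\|\,\mathrm{Xavier}\big)$.
\end{enumerate}
\end{corollary}

By the first item, a typical network is learnable under \emph{every} distribution that has a sampling program of length $o(\sqrt m)$. In the second item, if $\vec W$ is a Xavier network then $I$ is the mutual information between $\vec W$ and $\Dcal$. The second item also covers some trained networks, such as a draw from the Gibbs posterior of $o(\sqrt m)$ examples with a bounded loss.

Rarer networks can be reached with more time. The next theorem applies, for example, to the ReLU $\sigma(t)=\sqrt2\max(t,0)$ and to the sigmoid $\sigma(t)\propto\int_0^te^{-s^2/2}ds$.

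\begin{theorem}\label{thm:tradeoff}
Assume that $\sigma'$ has bounded variation on $\reals$. Let $B\ge1$ satisfy $B\log(\bar d)/\epsilon\le m^c$. Then the failure probability in Theorem \ref{thm:main} can be lowered to $e^{-B\sqrt m}$, with time and sample complexity $\exp\left((B\log(\bar d)/\epsilon)^C\right)$.
\end{theorem}

Our lower bounds are unconditional for statistical query (SQ) algorithms. For general algorithms they rely on local pseudorandom generators (PRGs) with polynomial stretch, as in \cite{DV21,DSVsmooth}. The assumption is stated in Section \ref{sec:class}.

\begin{theorem}\label{thm:lower}
Let $d_0=\cdots=d_{i-1}=m$ and $(\log m)^{12}\le B\le\sqrt m$. Put $\ell=\lfloor B^{1/11}\rfloor$ and $\nu=2^{-\ell}$. Consider the following guarantees for an algorithm $\Acal$, at accuracy $0.01$ and for all large $m$.
\begin{enumerate}
\item[(a)] For the ReLU and $i=2$: for every family of at most $2^{B\sqrt m}$ distributions, with probability at least $0.99$ over $\vec W$, $\Acal$ learns $\vec W$ under all members of the family.
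\item[(b)] For the sigmoid and any fixed $i\ge2$: for every $\Dcal$, with probability at least $1-e^{-B\sqrt m}$ over $\vec W$, $\Acal$ learns $\vec W$ under $\Dcal$.
\end{enumerate}
No SQ algorithm that makes $2^{\ell/4}$ queries of tolerance $2^{-\ell/4}$ has either guarantee. If $B=m^\delta$ for a constant $0<\delta\le\frac12$ and local PRGs with polynomial stretch exist, then no polynomial-time algorithm has either guarantee.
\end{theorem}

By a union bound, the result for (a) also rules out failure probability $e^{-B\sqrt m}$ for depth-$2$ ReLU networks. Thus the exponent $1/2$ is optimal in both Theorem \ref{thm:main} and Corollary \ref{cor:info}. For SQ algorithms, superpolynomial complexity is needed already at $\sqrt m\cdot\mathrm{polylog}(m)$.

\subsection{Related work}

\paragraph{Efficient algorithms for neural networks.}
Most polynomial-time algorithms assume one hidden layer and a special input distribution. They handle, for example, non-degenerate weights \cite{ATV} or positive output weights \cite{DDWZ,Zheng} under Gaussian inputs. The work closest to ours is the distribution-free approximation scheme of \cite{DSV}. Our proof of Theorem \ref{thm:tradeoff} borrows its idea of a shadow network with polynomial activations, and applies it to the difference between two coupled networks. We also need a mean-square form of the approximation theorem of \cite{DSV}, which we obtain by the noise sensitivity method of \cite{KOS}. Approximating the top eigenspace of a kernel by random features is standard \cite{Bach}.

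\paragraph{Hardness of random and smoothed networks.}
The hardness result of \cite{DV20} concerns networks with polylogarithmically many hidden neurons, unit output weights and a clipped output, and it does not restrict what the distribution knows about the network. Our proof for Theorem \ref{thm:lower}(a) uses its idea of hiding a hard network behind a linear change of variables. Hardness is also known for smoothed networks \cite{DSVsmooth} and, in the SQ model, for random networks of superlogarithmic depth \cite{Das,AAK}. To our knowledge, neither the probability of the hard networks nor the information needed to make a network hard has been studied before.

\paragraph{Wide networks away from their typical behavior.}
Wide networks are nearly linear in their weights close to initialization \cite{JGH}. For smooth activations the Hessian has norm $\tilde O(m^{-1/2})$ \cite{LZB}, which suggests the scale $\sqrt m$ for the squared displacement. Theorem \ref{thm:main} does not linearize the network and needs no smoothness. Large deviations of the outputs on a finite set of inputs are studied in \cite{MPT}. Cloning a small network inside a wide one at a low entropy cost, as we do for Theorem \ref{thm:lower}(b), is used in \cite{VH} to bound the sample complexity of Bayesian networks.

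\section{Proof of Theorems \ref{thm:main} and \ref{thm:tradeoff}}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean and Frobenius norms. Let $G^j=\sqrt{d_{j-1}}\,W^j$, which is a standard Gaussian matrix, and define
\[
Y^0(\bx)=\frac{\bx}{\sqrt d},\qquad Y^j(\bx)=\frac{\sigma(G^jY^{j-1}(\bx))}{\sqrt{d_j}},\qquad Y=Y^{i-1}.
\]
Then $|Y^0|=1$ and $f_{\vec W}=G^iY$. For a random vector $Z$ we let $\|Z\|_q=(\E|Z|^q)^{1/q}$. In this notation the input $\bx$ is always fixed.

For a vector-valued function $A$ of $\bx$, let $\|A\|_\Dcal^2=\E_{\bx\sim\Dcal}|A(\bx)|^2$ and $\|A\|_\op=\sup_{|v|=1}\|v\cdot A\|_\Dcal$. Note that $\|A\|_\op\le\|A\|_\Dcal$. Let $K_A$ be the integral operator on $L^2(\Dcal)$ with kernel $A(\bx)\cdot A(\bx')$. Its norm is $\|A\|_\op^2$. An orthogonal projection $\Pi$ of $L^2(\Dcal)$ acts on $A$ coordinatewise, and $K_{\Pi A}=\Pi K_A\Pi$. Running times count arithmetic operations and evaluations of $\sigma$.

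\subsection{Some preliminaries}

Let $G$ be a standard Gaussian matrix with $d'\ge m$ rows $G_l$, independent of a random vector $v$. Given $v$, the vector $Gv$ is distributed as $|v|$ times a standard Gaussian vector. Hence for $2\le q\le8m$,
\begin{equation}\label{eq:gauss}
\|Gv\|_q\le3\sqrt{d'}\,\|v\|_q,\qquad\|G_lv\|_q\le\sqrt q\,\|v\|_q.
\end{equation}
We use the Gaussian Poincar\'e inequality, $\var\,\phi(X)\le\E|\nabla\phi(X)|^2$ for locally Lipschitz $\phi$. We also use Talagrand's inequality \cite{Tal}: for every law $Q$ on $\reals^k$ there is a coupling of $X\sim\mathcal N(0,I)$ and $X'\sim Q$ with $\E|X-X'|^2\le2\KL(Q\|\mathcal N(0,I))$.

By the data processing inequality, for any laws $P,Q$ and any event $E$ with $P(E)\le e^{-b}$,
\begin{equation}\label{eq:kl}
Q(E)\le\frac{\KL(Q\|P)+\log2}{b}.
\end{equation}
Corollary \ref{cor:info} follows from Theorem \ref{thm:main} by a union bound for the first item, and by applying (\ref{eq:kl}) conditionally on $\Dcal$ for the second.

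Finally, we need two classical facts on polynomials \cite{Timan}. By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-t,t]^2$ is uniformly within $O(\Lambda t/k)$ of a polynomial of degree $k$ in each variable. By Chebyshev's growth bound, a univariate polynomial of degree $k$ that is bounded by $1$ on $[-t,t]$ is bounded by $(2|s|/t)^k$ at every $|s|\ge t$.

\subsection{Some technical lemmas}

\begin{lemma}\label{lem:moments}
Let $T$ be the random map that takes $Y^j$ to $Y^{j'}$, where $j\le j'\le i-1$. For fixed vectors $u,u'$ and $2\le q\le8m$,
\[
\|T(u)\|_q\le C(1+|u|),\qquad\|T(u)-T(u')\|_q\le C|u-u'|.
\]
Moreover, $\big\||Y^j(\bx)|-1\big\|_2\le C/\sqrt m$ for every $\bx$.
\end{lemma}
\begin{proof}
The first two bounds follow layer by layer from (\ref{eq:gauss}) and the Lipschitz property of $\sigma$. For the third, write $G^jY^{j-1}=|Y^{j-1}|g$, with $g$ standard Gaussian and independent of $Y^{j-1}$. Then $|Y^j|$ differs from $|\sigma(g)|/\sqrt{d_j}$ by at most $L\big||Y^{j-1}|-1\big|\,|g|/\sqrt{d_j}$. Since $|\sigma(g)|^2/d_j$ has mean $1$ and variance at most $C/d_j$, the bound follows by induction.
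\end{proof}

\begin{lemma}\label{lem:var}
For any inputs $\bx_1,\ldots,\bx_4$ we have $\var\left(Y(\bx_1)\cdot Y(\bx_3)\right)\le C/m$. If $|\bx_1-\bx_2|$ and $|\bx_3-\bx_4|$ are at most $\theta\sqrt d$, then
\[
\var\left((Y(\bx_1)-Y(\bx_2))\cdot(Y(\bx_3)-Y(\bx_4))\right)\le C\theta^2/m.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the second random variable and let $Z_j=\E[Z\mid G^1,\ldots,G^j]$. Then $Z_j=\phi(u_1,\ldots,u_4)$, where $u_a=Y^j(\bx_a)$,
\[
\phi(u_1,\ldots,u_4)=\E_T\,(T(u_1)-T(u_2))\cdot(T(u_3)-T(u_4)),
\]
and $T$ takes $Y^j$ to $Y$. By Cauchy--Schwarz and Lemma \ref{lem:moments}, the local Lipschitz constant of $\phi$ is at most $C(|u_1-u_2|+|u_3-u_4|)$. The map $G^j\mapsto u_a$ is $L|Y^{j-1}(\bx_a)|/\sqrt{d_j}$-Lipschitz. The Poincar\'e inequality in $G^j$ therefore gives
\[
\E(Z_j-Z_{j-1})^2\le\frac C{d_j}\E\left[(|u_1-u_2|+|u_3-u_4|)^2\max_a|Y^{j-1}(\bx_a)|^2\right]\le\frac{C\theta^2}m,
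\]
where the last step uses Lemma \ref{lem:moments} with $q=4$. Summing over $j$ proves the second bound. The first is proved in the same way, with local Lipschitz constant $C(1+|u_1|+|u_3|)$.
\end{proof}

The next lemma is the sequential coupling argument of Marton \cite{Marton} and Talagrand \cite{Tal}. It lets us compare a conditioned network with a typical one while each layer stays independent of the changes made below it.

\begin{lemma}\label{lem:coupling}
Let $E$ be a set that contains a tuple of $r$ independent standard Gaussian vectors with probability at least $e^{-b}$, where $b>0$. There are random vectors $X_1,S_1,\ldots,X_r,S_r$ such that:
\begin{enumerate}
\item $X_t$ is standard Gaussian and independent of $(X_s,S_s)_{s<t}$.
\item $|S_t|\le10\sqrt b$ for all $t$.
\item $(X_t+S_t)_{t\le r}\in E$ with probability at least $0.98$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the Gaussian law conditioned on $E$. Its divergence from the Gaussian law is at most $b$. Given $(X_s,X'_s)_{s<t}$, use Talagrand's inequality to couple a standard Gaussian $X_t$ with a vector $X'_t$ drawn from the $Q$-conditional law of the $t$'th block given $(X'_s)_{s<t}$. Then $X'\sim Q$, and by the chain rule $\E\sum_t|X'_t-X_t|^2\le2b$. Let $S_t=X'_t-X_t$ if this vector has norm at most $10\sqrt b$, and $S_t=0$ otherwise. By Markov's inequality, $X+S=X'$ with probability at least $0.98$.
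\end{proof}

\begin{lemma}\label{lem:jackson}
Let $\phi:\reals^2\to\reals$ be $\Lambda$-Lipschitz, and let $k\ge1$ and $t>0$. There is a polynomial $p$ of degree at most $2k$ such that for all $\xi\in\reals^2$,
\[
|p(\xi)-\phi(\xi)|\le C\Lambda t\left(\frac1k+\left(\frac{2|\xi|}t\right)^{2k}\right).
\]
\end{lemma}
\begin{proof}
We may assume that $\phi(0)=0$. Let $p$ be the polynomial given by Jackson's theorem. It satisfies the bound for $|\xi|\le t$, and in particular $|p|\le C\Lambda t$ there. For $|\xi|>t$, apply Chebyshev's bound on the line through $0$ and $\xi$, and use $|\phi(\xi)|\le\Lambda|\xi|$.
\end{proof}

\subsection{Defining the good networks}

Fix $\Dcal$ and a degree $n$. Let $P$ be the projection of $L^2(\Dcal)$ onto the orthogonal complement of the polynomials of degree at most $n$. Let $\bar K=\E K_Y$, whose kernel is also $\E f_{\vec W}(\bx)f_{\vec W}(\bx')$. Let $\mathcal V$ be the span of the eigenfunctions of $P\bar KP$ with eigenvalue above $1/m$. Finally, let $\Pi$ be the projection onto the functions that are orthogonal both to $\mathcal V$ and to the polynomials of degree at most $n$. None of these objects depends on $\vec W$, and
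\begin{equation}\label{eq:top}
\Pi\bar K\Pi\preceq\frac1mI.
\end{equation}
We call $\vec W$ \emph{good} if $\|\Pi f_{\vec W}\|_\Dcal\le\epsilon$ and $\|f_{\vec W}\|_\Dcal\le C_0\sqrt m$, where $C_0=C_0(\sigma,i)$ is a large enough constant.

\begin{lemma}\label{lem:learn}
Let $\nu\le\epsilon$. There is an algorithm that runs in time $\poly((\bar d)^n,1/\epsilon)$ and, for every $\Dcal$, learns every good $\vec W$ to accuracy $6\epsilon$.
\end{lemma}
\begin{proof}
The algorithm draws $N=\lceil Cm^3/\epsilon^2\rceil$ independent Xavier networks $\varphi_1,\ldots,\varphi_N$ with the architecture of the target. It runs least squares over the span $\mathcal F$ of these networks and of the monomials of degree at most $n$. It outputs the solution clipped to $[-M,M]$, where $M=(C_0^2m+1)/\epsilon$.

Write $f=f_{\vec W}$ as $(I-P)f+v+\Pi f$ with $v\in\mathcal V$. We have $v=P\bar KPu$ for some $u\in\mathcal V$ with $\|u\|_\Dcal\le m\|f\|_\Dcal$. Equivalently, $v=\E_\varphi\langle u,\varphi\rangle P\varphi$. The average of $\langle u,\varphi_t\rangle P\varphi_t$ over $t\le N$ lies in $\mathcal F$, and its mean squared distance from $v$ is at most $\|u\|_\Dcal^2\,\E\|\varphi\|_\Dcal^4/N\le\epsilon^2$. So there is $g\in\mathcal F$, independent of the sample, with $\E\|f-g\|_\Dcal^2\le4\epsilon^2$.

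It follows that the least squares solution has expected empirical squared loss at most $5\epsilon^2$, and hence expected empirical absolute loss at most $3\epsilon$. Clipping both the predictions and the labels does not increase this loss. The clipped class has pseudo-dimension at most $\dim\mathcal F$. By uniform convergence \cite{AB}, with $\poly(\dim\mathcal F,M,1/\epsilon)$ examples the expected population loss against clipped labels is at most $4\epsilon$. Clipping changes a label $y$ by at most $\E y^2/M\le\epsilon$ on average, and the noise contributes at most another $\epsilon$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:tradeoff} follow from Lemma \ref{lem:learn} and the next theorem, applied with $\epsilon/6$ in place of $\epsilon$.

\begin{theorem}\label{thm:good}
For every $\Dcal$ the following hold.
\begin{enumerate}
\item If $n\ge C/\epsilon^2$, then $\vec W$ is good with probability at least $1-e^{-c\epsilon^2\sqrt m}$.
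\item Under the assumptions of Theorem \ref{thm:tradeoff}, if $n\ge(B\log(\bar d)/\epsilon)^C$, then $\vec W$ is good with probability at least $1-e^{-B\sqrt m}$.
\end{enumerate}
\end{theorem}

We start with typical networks. For them the residual $\Pi Y$ of the last hidden layer is small, and it is spread over many directions.

\begin{lemma}\label{lem:typical}
We have $\E\|\Pi Y\|_\Dcal^2\le C/n$ and $\E\|\Pi Y\|_\op\le Cm^{-1/4}$. Furthermore,
\[
\E\|\Pi Y\|_\op\le\frac C{\sqrt m}+C\left(\frac{\log m}{nm}\right)^{1/4}.
\]
\end{lemma}
\begin{proof}
Write $Y(\bx)=F(G^1Y^0(\bx))$, where the function $F$ is determined by $G^2,\ldots,G^{i-1}$. For each $\bx$, the argument of $F$ is a standard Gaussian vector. Let $F_k$ be the degree-$k$ Hermite component of $F$, and let $p_k=\E|F_k(g)|^2$, averaged over $F$ and a standard Gaussian $g$. Then $\sum_kp_k\le C$. If $g$ and $g'$ are $\rho$-correlated, Lemma \ref{lem:moments} gives
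\[
2\sum_kp_k(1-\rho^k)=\E|F(g)-F(g')|^2\le\frac{C\,\E|g-g'|^2}{d_1}=2C(1-\rho).
\]
Letting $\rho\to1$ we get $\sum_kkp_k\le C$. Since $F_k(G^1Y^0(\bx))$ is a polynomial of degree at most $k$ in $\bx$, we conclude that $\E\|\Pi Y\|_\Dcal^2\le\sum_{k>n}p_k\le C/n$.

The norm of an integral operator is at most the $L^2(\Dcal\times\Dcal)$ norm of its kernel. So (\ref{eq:top}) and Lemma \ref{lem:var} give
\[
\E\|\Pi Y\|_\op^2\le\frac1m+\E\|K_Y-\bar K\|\le\frac C{\sqrt m},
\]
which proves the second bound.

For the third, let $\rho=m^{-1/n}$, so that $1-\rho\le\log(m)/n$. Obtain $Y'$ from $Y$ by replacing $G^1$ with $\rho G^1+\sqrt{1-\rho^2}\,G'$, where $G'$ is an independent copy of $G^1$. Let $R=Y-Y'$. Then
\[
Y=\sum_k\rho^kF_k(G^1Y^0)+\E_{G'}R.
\]
After applying $\Pi$, the first term has mean squared norm at most $C\rho^{2n}=C/m^2$. Next, consider the Xavier network with $2d$ inputs and standardized first layer $(G^1,G')$. The vector $R(\bx)$ is the difference between its last hidden layers at two inputs, whose normalized versions are $(Y^0,0)$ and $(\rho Y^0,\sqrt{1-\rho^2}\,Y^0)$. Lemma \ref{lem:var} thus applies to the kernel of $K_R$ with $\theta^2=2(1-\rho)$. Since $\E K_R\preceq4\bar K$, the argument of the previous paragraph gives $\E\|\Pi R\|_\op^2\le4/m+C\sqrt{(1-\rho)/m}$. The third bound now follows from Jensen's inequality.
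\end{proof}

\subsection{Proof of Theorem \ref{thm:good} up to the threshold}

Let $0<b\le m$ and $\tau=\sqrt{b/m}$. Suppose, toward a contradiction, that $\vec W$ fails to be good with probability at least $e^{-b}$. Fix $\eta\in(0,\frac12]$, whose value will matter only in the next subsection. Represent each layer as
\[
G^j=\sqrt{1-\eta^2}\,H^j+\eta\,\dot H^j,
\]
with independent standard Gaussian matrices $H^j$ and $\dot H^j$. Apply Lemma \ref{lem:coupling} to the blocks $H^1,\dot H^1,\ldots,H^i,\dot H^i$, in this order. We obtain a Xavier network $(G^j)$ and shifts $\Delta^j=A^j+\dot A^j$, where $A^j$ comes from the shift of $H^j$ and $\dot A^j$ from that of $\dot H^j$. They have the following properties.
\begin{itemize}
\item $|A^j|\le10\sqrt b$ and $|\dot A^j|\le10\eta\sqrt b$.
\item $G^j$ is independent of all blocks and shifts of earlier layers, and $\dot H^j$ is independent of these together with $H^j$ and $A^j$.
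\item With probability at least $0.98$, the network $(G^j+\Delta^j)$ is not good.
\end{itemize}
Denote the layers of the shifted network by $Y^j+U^j$ and its output by $\tilde f$, and let $U=U^{i-1}$. Then $U^0=0$ and
\begin{equation}\label{eq:U}
U^j=\frac{\sigma(z+u)-\sigma(z)}{\sqrt{d_j}},\qquad z=G^jY^{j-1},\qquad u=G^jU^{j-1}+\Delta^j(Y^{j-1}+U^{j-1}).
\end{equation}
By (\ref{eq:gauss}) and Lemma \ref{lem:moments} we have $\|U^j\|_q\le C\|U^{j-1}\|_q+C\tau$. Hence for every $\bx$,
\begin{equation}\label{eq:Usmall}
\|U^j(\bx)\|_q\le C\tau\qquad(2\le q\le8m).
\end{equation}
Now $\tilde f=G^i(Y+U)+\Delta^i(Y+U)$, and $G^i$ is independent of $Y+U$. This gives $\E\|\tilde f\|_\Dcal\le C(1+\sqrt b)\le C_0\sqrt m/4$. It also gives
\begin{align}
\E\|\Pi\tilde f\|_\Dcal&\le\E\|\Pi(Y+U)\|_\Dcal+20\sqrt b\;\E\|\Pi(Y+U)\|_\op\nonumber\\
&\le\frac C{\sqrt n}+C\tau+20\sqrt b\left(\E\|\Pi Y\|_\op+\E\|\Pi U\|_\Dcal\right).\label{eq:key}
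\end{align}
If the right side of (\ref{eq:key}) is at most $\epsilon/4$, then by Markov's inequality the shifted network is good with probability at least $\frac12$. This is the desired contradiction.

Take $b=c\epsilon^2\sqrt m$. By Lemma \ref{lem:typical} and (\ref{eq:Usmall}), the right side of (\ref{eq:key}) is at most
\[
C\left(\frac1{\sqrt n}+\sqrt{\frac bm}+\frac{\sqrt b}{m^{1/4}}+\frac b{\sqrt m}\right).
\]
This is at most $\epsilon/4$ when $c$ is small enough and $n\epsilon^2$ is large enough, which proves the first item.

\subsection{Proof of Theorem \ref{thm:good} past the threshold}

We keep the same coupling, now with $b=B\sqrt m$ and $\eta=c_1\epsilon/B$ for a small constant $c_1$. If the exponent $c$ in Theorem \ref{thm:tradeoff} is small enough, then $m^{-1/4}\le\tau\le\eta$. The bound (\ref{eq:Usmall}) is no longer sufficient, because $\sqrt b\,\tau=B$. We will gain the missing factor by showing that
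\begin{equation}\label{eq:gain}
\E\|\Pi U\|_\Dcal\le C\eta\tau.
\end{equation}
Lemma \ref{lem:smooth} replaces $U$ with a smoothed version $V$, and Lemma \ref{lem:shadow} approximates $V$ by a polynomial.

Let $\tilde\sigma(t)=\eta^{-3}\int_t^{t+\eta^3}\sigma(s)ds$ and $r=\sigma-\tilde\sigma$. Then $|\tilde\sigma'|\le L$, and $\tilde\sigma'$ is $2L\eta^{-3}$-Lipschitz. Since $\sigma'$ has bounded variation, $\int|r'|\le C\eta^3$. As $|r'|\le2L$, we also have $\int(r')^2\le C\eta^3$. Define $V^0=0$ and
\[
V^j=\frac{\tilde\sigma(z+v)-\tilde\sigma(z)}{\sqrt{d_j}},\qquad z=G^jY^{j-1},\qquad v=G^jV^{j-1}+A^jY^{j-1}.
\]
As in (\ref{eq:Usmall}), $\|V^j(\bx)\|_q\le C\tau$ for $2\le q\le8m$.

A shift could be concentrated on the neurons that sit at a kink of $\sigma$, and then smoothing would change its effect substantially. We split each layer into two blocks to rule this out: the main shift $A^j$ is chosen before $\dot H^j$ is drawn.

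\begin{lemma}\label{lem:smooth}
For every $\bx$ and $j\le i-1$, $\|U^j(\bx)-V^j(\bx)\|_2\le C\eta\tau$.
\end{lemma}
\begin{proof}
We use induction on $j$. Let $v^\circ=v-\eta\dot H^jV^{j-1}$. By (\ref{eq:U}),
\[
\sqrt{d_j}\,|U^j-V^j|\le L|u-v|+2L|v-v^\circ|+|r(z+v^\circ)-r(z)|.
\]
We have $u-v=G^j(U^{j-1}-V^{j-1})+\dot A^jY^{j-1}+\Delta^jU^{j-1}$. By the induction hypothesis and $\tau\le\eta$, this gives $\|u-v\|_2\le C\eta\tau\sqrt{d_j}$. By (\ref{eq:gauss}), we also have $\|v-v^\circ\|_2\le C\eta\tau\sqrt{d_j}$ and $\|v^\circ\|_4\le C\tau\sqrt{d_j}$.

To bound the last term, condition on all blocks that precede $\dot H^j$ and on their shifts. This fixes $v^\circ$, and each $z_l$ is Gaussian with standard deviation $\eta|Y^{j-1}|$. If $|Y^{j-1}|\ge\frac12$, the density of $z_l$ is at most $1/\eta$. By Cauchy--Schwarz,
\[
\E_{\dot H^j}\left(r(z_l+v^\circ_l)-r(z_l)\right)^2\le(v^\circ_l)^2\sup_t\E_{\dot H^j}\,r'(z_l+t)^2\le\frac{(v^\circ_l)^2}\eta\int(r')^2\le C\eta^2(v^\circ_l)^2.
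\]
The event $|Y^{j-1}|<\frac12$ has probability at most $C/m$ by Lemma \ref{lem:moments}. Its contribution to $\|r(z+v^\circ)-r(z)\|_2$ is therefore at most $2L\|v^\circ\|_4(C/m)^{1/4}\le C\eta\tau\sqrt{d_j}$.
\end{proof}

\begin{lemma}\label{lem:shadow}
For each $j\le i-1$ there is a constant $C_j$ for which the following holds. Let $q\ge2\log\bar d$ and $0<\alpha\le\eta$ satisfy $(q/\alpha)^{C_j}\le m$. Then there are polynomial maps $\hat Y^j,\hat V^j$ of degree at most $(q/\alpha)^{C_j}$, determined by the blocks and shifts of the first $j$ layers, such that for every $\bx$,
\[
\|\hat Y^j(\bx)-Y^j(\bx)\|_q\le\alpha,\qquad\|\hat V^j(\bx)-V^j(\bx)\|_q\le\alpha\tau.
\]
\end{lemma}
\begin{proof}
For $j=0$ take $\hat Y^0=Y^0$ and $\hat V^0=0$. For $j\ge1$ it suffices to obtain errors $C\alpha$ and $C\alpha\tau$, since we can then rescale $\alpha$.

Let $A^j_l$ be the $l$'th row of $A^j$, and give neuron $l$ the scale $s_l=\tau+|A^j_l|$. These scales do not depend on $\bx$, and $\sum_ls_l^2\le C\tau^2d_j$ always. Let $\xi_l=(z_l,v_l/s_l)$. Since $|v_l|/s_l\le|G^j_lV^{j-1}|/\tau+|Y^{j-1}|$, (\ref{eq:gauss}) gives $\|\xi_l\|_p\le C\sqrt p$ for $2\le p\le8m$. Moreover,
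\[
\frac{\sqrt{d_j}\,V^j_l}{s_l}=\int_0^{v_l/s_l}\tilde\sigma'(z_l+s_lt)\,dt.
\]
Let $\phi_l(\xi_l)$ be the same integral with its upper limit clipped to $[-q/\alpha,q/\alpha]$. Clipping changes the integral by at most $L\alpha|\xi_l|^2/q$. Whatever the value of $s_l$, the function $\phi_l$ is $\Lambda$-Lipschitz on $\reals^2$ with $\Lambda=Cq/\alpha^4\ge\max(1,L)$.

Put $k=\lceil q\Lambda^2/\alpha^2\rceil$, $q'=2kq$ and $\alpha'=\alpha/(\Lambda\sqrt{q'})$. Both $k$ and $q'/\alpha'$ are bounded by a fixed power of $q/\alpha$. So for a large enough $C_j$ we have $q'\le m$, and we may apply the induction hypothesis with $q'$ and $\alpha'$. Define $\hat\xi_l$ like $\xi_l$, with $\hat Y^{j-1},\hat V^{j-1}$ in place of $Y^{j-1},V^{j-1}$. It is a polynomial in $\bx$. Since $G^j$ is independent of these four maps, (\ref{eq:gauss}) gives
\[
\|\hat\xi_l-\xi_l\|_{q'}\le C\sqrt{q'}\,\alpha'=C\alpha/\Lambda.
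\]
In particular, $\|\hat\xi_l\|_{q'}\le t/4$ for a suitable $t=C\sqrt{q'}$.

Let $p_l$ be the polynomial given by Lemma \ref{lem:jackson} for $\phi_l$, $k$ and $t$, and set $\hat V^j_l=s_lp_l(\hat\xi_l)/\sqrt{d_j}$. The error $e_l=\sqrt{d_j}\,|\hat V^j_l-V^j_l|/s_l$ satisfies
\[
e_l\le\frac{L\alpha|\xi_l|^2}q+\Lambda|\hat\xi_l-\xi_l|+C\Lambda t\left(\frac1k+\left(\frac{2|\hat\xi_l|}t\right)^{2k}\right).
\]
By the choice of $t$ and $q'$ we have $\|(2|\hat\xi_l|/t)^{2k}\|_q\le4^{-k}\le1/k$. Hence $\|e_l\|_q\le C\alpha+C\Lambda\sqrt{q/k}\le C\alpha$.

The scales $s_l$ may be correlated with the errors, so we pass to the maximum. We have $|\hat V^j-V^j|\le C\tau\max_le_l$. Since $q\ge\log\bar d$,
\[
\left\|\max_le_l\right\|_q\le d_j^{1/q}\max_l\|e_l\|_q\le C\alpha.
\]
The map $\hat Y^j$ is built in the same way, from the Lipschitz function $(a,a')\mapsto\sigma(a)$ and without the outer factors $s_l$. The degree grows by a factor of at most $2k$.
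\end{proof}

\subsubsection{Concluding the proof of Theorem \ref{thm:good}}

Apply Lemma \ref{lem:shadow} with $j=i-1$, $q=2\log\bar d$ and $\alpha=\eta$. Its hypothesis holds if the exponent $c$ in Theorem \ref{thm:tradeoff} is small enough. The resulting degree is at most $n$, so $\Pi\hat V^{i-1}=0$. Together with Lemma \ref{lem:smooth}, this proves (\ref{eq:gain}). By (\ref{eq:gain}) and the last bound of Lemma \ref{lem:typical}, the right side of (\ref{eq:key}) is at most
\[
C\left(\frac1{\sqrt n}+\tau+\sqrt B\left(\frac{\log m}n\right)^{1/4}+B\eta\right).
\]
Here $\tau\le B\eta=c_1\epsilon$, and $C$ does not depend on $c_1$. So the expression is at most $\epsilon/4$ for a small enough $c_1$ and for $n$ as in the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

Throughout this section $m\to\infty$. Note that $\ell=\omega(\log m)$ and $\ell\le m^{1/22}$.

\subsection{A hard class}\label{sec:class}

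We reduce from learning functions on $\{0,1\}^\ell$ of the form
\[
\chi(z)=\psi(w\cdot z),
\]
where $\psi:\{0,\ldots,\ell^2\}\to\{0,1\}$ is known and $w\in\{0,\ldots,\ell\}^\ell$ is unknown. The goal is expected classification error at most $0.1$.

The class contains all parities. Hence no SQ algorithm achieves this goal under the uniform distribution with $2^{\ell/4}$ queries of tolerance $2^{-\ell/4}/2$ \cite{Kearns,BFJKMR}.

The local PRG assumption is the following. For every $s>1$ there are $k$ and a predicate $R:\{0,1\}^k\to\{0,1\}$ such that no polynomial-time algorithm distinguishes $(S_t,R(u_{S_t}))_{t\le N^s}$ from the same tuples with independent uniform labels, with advantage above $1/3$. Here $u\in\{0,1\}^N$ is uniform, and the $S_t$ are independent uniform $k$-tuples of distinct indices.

This assumption rules out polynomial-time learners for our class, by the argument of \cite{DV21}. Let $\ell=kN$, encode $S$ as the concatenation $z$ of $k$ indicator vectors, and let $w_{(a,l)}=2^{a-1}u_l$. The binary digits of $w\cdot z$ are $u_S$, so $R(u_S)$ is in the class for large $N$. Choose $s$ so that $N^s$ exceeds the learner's sample size. Testing its hypothesis on one unused example gives advantage at least $0.4$.

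\begin{lemma}\label{lem:reduction}
Fix a distribution of $z$. Suppose that, given $\psi$, we can sample and evaluate in polynomial time maps $\bx(z)$, $F(z)$ and $s(z)$ with the following property. For every $w$, they can be coupled with a network $\vec W$ so that, with probability at least $0.98$:
\begin{enumerate}
\item For all $z$, $s(z)\ge1$ and $|f_{\vec W}(\bx(z))-F(z)-s(z)\chi(z)|\le4^{-\ell}$.
\item $\Acal$ learns $\vec W$ under the law of $\bx(z)$ to accuracy $0.01$.
\end{enumerate}
If $\Acal$ runs in time $\poly(m)$, then $\chi$ can be learned to error $0.1$ in time $\poly(m)$. If $\Acal$ is an SQ algorithm with tolerance $2^{-\ell/4}$, then $\chi$ can be learned to error $0.1$ with the same number of queries and half the tolerance.
\end{lemma}
\begin{proof}
Convert an example $(z,\chi(z))$ to $(\bx(z),F(z)+s(z)\chi(z)+\xi)$, with $\xi\sim\mathcal N(0,\nu^2)$. Under the first condition, this is within total variation distance $2^{-\ell}$ of a true example. So we can simulate polynomially many examples, or answer each statistical query. Let $h$ be the output of $\Acal$, and predict $1$ when $h(\bx(z))-F(z)\ge s(z)/2$. Under the first condition, a wrong prediction requires $|h-f_{\vec W}|\ge1/3$ at $\bx(z)$. By Markov's inequality, the expected error is at most $0.02+0.03+o(1)$.
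\end{proof}

When $B=m^\delta$, time $\poly(m)$ is also $\poly(\ell)$. Hence it remains to construct the maps of Lemma \ref{lem:reduction} under each of the two guarantees. Let $\zeta=(1,2z-1)\in\{\pm1\}^{\ell+1}$. For $|t|\le\ell^2$, the function $w\cdot z-t$ is a linear form in $\zeta$, and the absolute values of its coefficients sum to at most $3\ell^2$.

\subsection{Proof of Theorem \ref{thm:lower} for depth-$2$ ReLU networks}

Write $[\cdot]_+=\max(\cdot,0)$. We have $\chi(z)=\sum_{t=0}^{\ell^2}(\psi(t)-\psi(t-1))1_{w\cdot z\ge t}$, where $\psi(-1)=0$. Also, $1_{w\cdot z\ge t}=[w\cdot z-t+1]_+-[w\cdot z-t]_+$. So there are vectors $\omega_t^\pm$ of norm at most $3\ell^2$ with
\[
\chi(z)=\sum_{t=0}^{\ell^2}\left([\omega_t^+\cdot\zeta]_+-[\omega_t^-\cdot\zeta]_+\right).
\]

\paragraph{The network.}
Let $k=\ell^3\lceil\sqrt m\rceil$, $r=2(\ell^2+1)k$ and $p=r+\ell+1$. Note that $p=O(\ell^5\sqrt m)=o(m)$. Draw the standardized output weights $a=G^2$. For each $t$ and each sign, select $k$ new neurons with $\pm a_l\ge1$, by a rule that depends only on $a$. This is possible with probability $1-o(1)$. (Otherwise, draw $G^1$ independently and count the outcome as a failure.) Let $\Omega\in\reals^{r\times(\ell+1)}$ have the row $\gamma\omega_t^\pm/|a_l|$ for each selected neuron $l$, where $\gamma=1/(3\ell^2\sqrt r)$. Then $|\Omega|\le1$.

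Draw a standard Gaussian matrix $\Gamma\in\reals^{p\times4p}$. Set the submatrix of $G^1$ formed by the selected rows and the first $4p$ columns to
\[
G_*=\left(\Omega,\ (I-\Omega\Omega^\top)^{1/2}\right)\Gamma,
\]
and draw all other entries of $G^1$ independently. The matrix that multiplies $\Gamma$ has orthonormal rows, so $G_*$ is standard Gaussian given $a$. Thus for every $w$, the network has \emph{exactly} the Xavier distribution.

\paragraph{The inputs.}
Let $M$ consist of the first $\ell+1$ columns of $\Gamma^\top(\Gamma\Gamma^\top)^{-1}$. Then $M$ does not depend on $w$, and $G_*M=\Omega$. With probability $1-o(1)$ all singular values of $\Gamma$ lie in $[\sqrt p/2,4\sqrt p]$, by the standard bounds for Gaussian matrices \cite{Ver}. In that case
\[
\frac{\sqrt{\ell+1}}{4\sqrt p}\le|M\zeta|\le\frac{2\sqrt{\ell+1}}{\sqrt p}.
\]
Let $\bx_M(z)=\sqrt m\,M\zeta/|M\zeta|$, padded with zeros. Let $F(z)$ be the contribution of the unselected neurons to $f_{\vec W}(\bx_M(z))$. By homogeneity, the selected neurons contribute exactly $s(z)\chi(z)$, where
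\[
s(z)=\frac{\sqrt2\,k\gamma}{\sqrt m\,|M\zeta|}\ge\frac{\sqrt2\,\ell}{6\sqrt{\ell+1}}\ge1.
\]
Both $F$ and $s$ can be sampled and evaluated without knowing $w$.

\paragraph{The family.}
Round the entries of $M$ to multiples of $8^{-\ell}$. Call the result $\tilde M$, and let $\bx(z)=\bx_{\tilde M}(z)$. With probability $1-o(1)$ the network is $\poly(m)$-Lipschitz, so rounding changes its value by at most $\poly(m)8^{-\ell}\le4^{-\ell}$. This gives the first condition of Lemma \ref{lem:reduction}.

On the same event, $\tilde M$ has full column rank and entries in $[-1,1]$. The number of such rounded matrices is $2^{O(p\ell^2)}=2^{O(\ell^7\sqrt m)}\le2^{B\sqrt m}$. Hence the law of $\bx(z)$ belongs to a family of at most $2^{B\sqrt m}$ distributions that is fixed in advance. Guarantee (a) now gives the second condition with probability at least $0.99-o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:lower} for sigmoid networks of any depth}

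Here the inputs are fixed: $\bx(z)=\sqrt{m/(\ell+1)}\,\zeta$, padded with zeros. Choose $\omega_t$ so that $\omega_t\cdot\zeta=w\cdot z-t+\frac12$. Then $|\omega_t\cdot\zeta|\ge\frac12$, and
\[
\chi(z)=\sum_{t=0}^{\ell^2}c_t\,\sign(\omega_t\cdot\zeta),\qquad c_0=\frac{\psi(0)+\psi(\ell^2)}2,\qquad c_t=\frac{\psi(t)-\psi(t-1)}2\quad(t\ge1).
\]
We will place these threshold gates in the last hidden layer.

\paragraph{Reading the input from layer $i-2$.}
For every $\zeta\in\{\pm1\}^{\ell+1}$, let $Z(\zeta)$ be the value of $Y^{i-2}$ at the corresponding input. Since $\sigma$ is bounded, $|Z(\zeta)|\le C$. Let $\kappa$ be the $(i-2)$-fold composition of the dual activation $\hat\sigma(\rho)=\sum_k\hat a_k^2\rho^k$, where the $\hat a_k$ are the Hermite coefficients of $\sigma$. The Taylor coefficients of $\kappa$ are nonnegative, and $\kappa'(0)>0$.

Daniely, Frostig and Singer \cite{DFS} showed that when $\sigma,\sigma',\sigma''$ are bounded, for any two fixed inputs and any $\delta_0\le\frac12$,
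\[
\left|Z(\zeta)\cdot Z(\zeta')-\kappa\left(\frac{\zeta\cdot\zeta'}{\ell+1}\right)\right|\le C\sqrt{\frac{\log(1/\delta_0)}m}
\]
with probability at least $1-\delta_0$. (For $i=2$ the left side is zero.) Taking $\delta_0=8^{-\ell}$, the bound $C\sqrt{\ell/m}$ holds for all pairs with probability $1-o(1)$.

Let $\zeta'$ be uniform, and let $\rho$ be the mean of its coordinates. By symmetry, $\E_{\zeta'}\big[\zeta'\,\kappa\big(\frac{\zeta\cdot\zeta'}{\ell+1}\big)\big]=\mu\zeta$, where $\mu=\E[\rho\kappa(\rho)]\ge\kappa'(0)/(\ell+1)$. Define
\[
\beta_t=\mu^{-1}\E_{\zeta'}\left[(\omega_t\cdot\zeta')Z(\zeta')\right].
\]
Then $|\beta_t|\le C\ell^3$ always. With probability $1-o(1)$, for all $t$ and $\zeta$,
\begin{equation}\label{eq:read}
|\beta_t\cdot Z(\zeta)-\omega_t\cdot\zeta|\le C\ell^3\sqrt{\ell/m}\le\frac14.
\end{equation}

\paragraph{Planting the gates.}
Let $k=\lceil\sqrt m\rceil$ and $\sigma_\infty=\lim_{t\to\infty}\sigma(t)$. Fix disjoint groups of $k$ neurons in layer $i-1$, one group for each $t$. Define a law $Q_w$ by making two changes to the Xavier distribution in each group.
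\begin{itemize}
\item Add $8\ell\beta_t$ to each of the group's rows of $G^{i-1}$.
\item Draw the sum of the group's entries of $G^i$ from $\mathcal N(\sqrt m\,c_t/\sigma_\infty,\,64^{-\ell})$ instead of $\mathcal N(0,k)$. Keep the conditional law of these entries given their sum.
\end{itemize}
Given the lower layers, the first change has divergence $k|8\ell\beta_t|^2/2\le Ck\ell^8$. The second has divergence at most $C(m/k+\ell+\log k)$. By the chain rule,
\[
\KL(Q_w\,\|\,\mathrm{Xavier})\le C\ell^{10}\sqrt m=o(B\sqrt m).
\]
By guarantee (b) and (\ref{eq:kl}), a network $\vec W\sim Q_w$ satisfies the second condition of Lemma \ref{lem:reduction} with probability $1-o(1)$.

It remains to check the first condition. Before the shift, each planted neuron has a centered Gaussian pre-activation of variance at most $C$. With probability at least $1-m2^{\ell+1}e^{-c\ell^2}=1-o(1)$, all of these are at most $\ell$ in absolute value, for every $z$. By (\ref{eq:read}), after the shift each pre-activation in group $t$ has the sign of $\omega_t\cdot\zeta$ and absolute value at least $\ell$. The neuron's output is then within $Ce^{-\ell^2/2}$ of $\sigma_\infty\sign(\omega_t\cdot\zeta)$.

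With probability $1-o(1)$, all entries of $G^i$ are at most $m$ in absolute value, and every group sum is within $\ell8^{-\ell}$ of its mean. The planted neurons therefore contribute $\chi(z)$ to the output, up to an error of $\poly(m)(8^{-\ell}+e^{-\ell^2/2})\le4^{-\ell}$. Let $F(z)$ be the contribution of the other neurons, and let $s\equiv1$. The weights that determine $F$ have their Xavier distribution, so $F$ can be sampled without knowing $w$. \qed

\section{Conclusion and future work}

The learnability of random networks does not require the network and the data to be independent. It survives $o(\sqrt m)$ bits of dependence, because under any fixed distribution only an $e^{-\Omega(\sqrt m)}$ fraction of the networks escapes a simple regression algorithm. Slightly more dependence is enough to make a typical network hard.

Our lower bounds leave several cases open. The bound on the failure probability covers sigmoid networks of every depth, but ReLU networks only at depth $2$. In a deeper ReLU network a planted neuron does not saturate, so the random part of its incoming weights leaves a trace in the labels. We do not know whether an efficient algorithm can use this trace to beat the exponent $1/2$. The lower bound on information is proved only at depth $2$, and its construction needs input dimension somewhat above $\sqrt m$, so the threshold may be higher when $m\gg d^2$. Finally, both lower bounds use a negligible amount of label noise, and we make no claim about algorithms that read labels to unlimited precision.

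\end{document}
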